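\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rot}{\mathsf{R}}
\newcommand{\poly}{\mathrm{poly}(\Lambda)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{From Quantum Gaps to Classical Runtimes\\ through the Imaginary-Time Zero Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Path Integral Stochastic Gradient Descent} (PISGD) runs noisy gradient descent on closed imaginary-time paths. Instanton calculations suggest that it keeps pace with quantum tunneling, but they are semiclassical and cannot exclude a topological obstruction. We prove that no obstruction occurs on \emph{cooperative} landscapes, which include all potentials that are separable or submodular in some orthonormal basis. If the Schr\"odinger operator has gap at least $\Delta$ along an annealing path of such potentials, annealed PISGD samples its ground state with a number of gradient evaluations polynomial in the dimension and in $1/\Delta$. Without annealing, the same holds from a cold start if the gap stays open under linear tilts. For qubits, we prove that ordinary simulated quantum annealing with single-spin flips simulates the adiabatic algorithm with polynomial overhead on \emph{every} permutation-symmetric cost function, and more generally on every submodular function of block Hamming weights. The proofs combine two facts: local dynamics can rotate a closed path in polynomial time, and monotone dynamics cannot create correlations that are absent in equilibrium. The degrees of our polynomials are large, and we do not recover the sharp instanton exponent.
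\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}

Quantum annealing tries to turn tunneling into an optimizer. Its runtime is polynomial in the inverse of the smallest spectral gap $\Delta$ along the annealing path. Its natural classical competitor is path integral Monte Carlo (PIMC), which samples closed paths in imaginary time. Shen et al.~\cite{Shen} recently studied a gradient-based version, PISGD, for continuous optimization. Their instanton calculation predicts that it leaves a metastable well with the same exponent as a quantum particle. They also identify two limits of that calculation. There is no rigorous spectral theory behind it, and closed paths can be topologically obstructed when tunneling has several routes.

The underlying question is whether a quantum gap guarantees a classical runtime. Hastings~\cite{Hastings} formulated this as a conjecture: local PIMC, started in equilibrium and annealed slowly, stays near equilibrium at a cost polynomial in the system size and in $1/\Delta$. He then gave counterexamples. It has remained unclear whether the conjecture holds on any broad class of landscapes with barriers. The difficulty is that the gap controls correlations along \emph{imaginary} time, whereas the runtime depends on correlations along \emph{simulation} time.

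We connect the two through the zero mode of the action, which translates a path in imaginary time. In~\cite{Shen} this mode contributes a prefactor to the escape rate. Here it forces every slow observable to be invariant under rotations of the loop. If the dynamics also preserves an order, a local observable can have no such slow component.

\subsection{Overview of Results}

Let $H=-\frac12\nabla^2+W$ on $L^2(\R^d)$, with normalized ground state $\psi_0$. The \emph{gap of $W$} is the difference between the two lowest eigenvalues of $H$. In the notation of~\cite{Shen}, $W=\widetilde\lambda^2V$. One integer $\Lambda$ bounds all problem parameters, including the inverse gap and the inverse accuracy. We write $\poly$ for a quantity at most $\Lambda^C$, with $C$ an absolute constant.

\paragraph{Cooperative landscapes.}
We call $W$ \emph{regular with center $c$} if $W(x)=\frac\alpha2|x-c|^2+U(x)$, where $U$ is smooth and
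\[
d\le\Lambda,\qquad \Lambda^{-1}\le\alpha\le\Lambda,\qquad |\nabla U|\le\Lambda,\qquad \|\nabla^2U\|\le\Lambda .
\]
We call $W$ \emph{cooperative} if there is a self-dual closed convex cone $K\subset\R^d$ such that
\begin{equation}\label{eq:coop}
\langle v',\nabla^2W(x)\,v\rangle\le0\qquad\text{for all $x$ and all $v,v'\in K$ with }\langle v,v'\rangle=0 .
\end{equation}
The algorithm is not told $K$. There are two main examples.
\begin{itemize}
\item If $K$ is an orthant in some orthonormal basis, \eqref{eq:coop} says that the mixed second derivatives are nonpositive. This covers all one-dimensional and separable potentials, and arbitrary wells with ferromagnetic couplings on any graph.
\item If $K=\{(z,y):z\ge|y|\}$, \eqref{eq:coop} says that $(\partial_z^2W)I\preceq\nabla_y^2W$. This describes a reaction coordinate $z$ with a stiffer, possibly anharmonic bath $y$. The mixed derivatives $\partial_z\nabla_yW$ are unrestricted.
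\end{itemize}
A \emph{positive direction} is a vector $\nu$ with $|\nu|\le\Lambda$ and $\langle\nu,v\rangle\ge|v|$ for all $v\in K$. One always exists (Section~\ref{sec:order}).

\paragraph{Scaling with annealing.} Our first result proves the conjecture for PISGD on these landscapes.

\begin{theorem}\label{thm:anneal}
Let $W_u$, $u\in[0,1]$, be cooperative and regular with center $0$, each with gap at least $1/\Lambda$. Suppose that $W_0=\frac\alpha2|x|^2$ and $|W_u(x)-W_{u'}(x)|\le\Lambda|u-u'|(1+|x|^2)$. Then annealed PISGD, using $\poly$ gradient evaluations, outputs a point whose law is within total variation distance $1/\Lambda$ of the ground-state density of $W_1$.
\end{theorem}

There is no semiclassical limit, and no assumption on the number or shape of the wells or of the tunneling routes.

\paragraph{Scaling on a fixed potential.} The algorithm of~\cite{Shen} does not anneal, and it starts from a constant path. Its runtime is controlled by the smallest gap under a linear tilt. In a deep double well, one should think of the tilt that brings the wells into resonance, where the gap is the tunneling splitting.

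\begin{theorem}\label{thm:fixed}
Let $W$ be cooperative and regular with center $0$, with a positive direction $\nu$. Suppose that $W-h\langle\nu,\cdot\rangle$ has gap at least $1/\Lambda$ for every $h\in\R$. Run PISGD on $W$ from the constant path at any point of norm at most $\Lambda$. After $\poly$ gradient evaluations, its output is within total variation distance $1/\Lambda$ of $\psi_0^2$.
\end{theorem}

\paragraph{Specialization to the separable case.} For a sum of $d$ identical double wells and target radius $\varepsilon$, the runtimes compare as follows:
\[
\begin{array}{lll}
\text{PISGD at fixed }\widetilde\lambda & \exp\bigl(dB_V/(2\varepsilon^2\omega^\star)\bigr) & \text{predicted in \cite{Shen}}\\
\text{Quantum annealing} & \mathrm{poly}(d,1/\varepsilon) & \text{\cite{LZW,Herman}}\\
\text{Annealed PISGD} & \mathrm{poly}(d,1/\varepsilon) & \text{Corollary~\ref{cor:sep}.}
\end{array}
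\]
Here $B_V$ is the bounce action and $(\omega^\star)^2$ is the curvature at the optimum.

\paragraph{Qubits.} The method also reaches cost functions whose worldline dynamics is not monotone. Partition $n$ bits into blocks $B_1,\dots,B_m$, and let $w(z)$ be the vector of Hamming weights of $z\in\{0,1\}^n$ on the blocks. We call $f$ \emph{block-submodular} if $f=g\circ w$, where
\[
g(p\vee q)+g(p\wedge q)\le g(p)+g(q).
\]
With one block this is no restriction on $g$, so every permutation-symmetric cost qualifies. With blocks of size one we obtain every submodular cost, including Ising ferromagnets in arbitrary fields.

\begin{theorem}\label{thm:sqa}
Let $H_u=-\sum_{i=1}^n\sigma_i^x+f_u$, $u\in[0,1]$, where the $f_u$ are block-submodular for a common partition. Suppose that $n\le\Lambda$, $f_0=0$, $|f_u|\le\Lambda$, and $|f_u-f_{u'}|\le\Lambda|u-u'|$. Suppose that each $H_u$ has gap at least $1/\Lambda$ on the states invariant under permutations within blocks. Then simulated quantum annealing, with periodic worldlines and single-spin heat-bath updates, samples the ground-state distribution of $H_1$ to total variation distance $1/\Lambda$ using $\poly$ updates in expectation.
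\end{theorem}

The usual schedule $-(1-s)\sum_i\sigma_i^x+sf$ has this form after division by $1-s$, if it is stopped at an inverse-polynomial transverse field.

\paragraph{Scope.} Our loops are longer than $1/\Delta$, and our polynomials have large degree. We therefore prove a polynomial bound in terms of the quantum gap. We do not prove the sharp law $\exp(\widetilde\lambda B_V)$ for loops of fixed length. Frustrated landscapes, including the squared quartic of~\cite{Shen}, are not covered.

\subsection{Related Work}

The agreement between PIMC escape rates and incoherent tunneling was found numerically and semiclassically by Isakov et al.~\cite{Isakov} and Jiang et al.~\cite{Jiang}, and for continuous variables by Mazzola, Smelyanskiy, and Troyer~\cite{Mazzola}. Andriyash and Amin~\cite{AA} showed how frustration can break it. Some restriction on the landscape is unavoidable, because stoquastic annealing has superpolynomial oracle speedups over all classical algorithms~\cite{GHV,LWWZ}, even along the textbook path~\cite{Zheng}.

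The closest rigorous results concern one family of symmetric costs. Crosson and Harrow~\cite{CH16} proved that simulated quantum annealing solves the Hamming weight problem with a spike in polynomial time, and Bergamaschi~\cite{Berg} extended their analysis. Braida, Bermot, and Apers~\cite{BBA} obtain a polynomial quantum runtime for a quadratic variant, and expect the classical algorithm to solve it too. Theorem~\ref{thm:sqa} turns an inverse-polynomial gap bound for any symmetric cost into a classical runtime. Other mixing results for local PIMC assume a one-dimensional geometry with at most logarithmic inverse temperature~\cite{CH21}, or a high temperature~\cite{CS}. Bravyi~\cite{Bravyi} simulates ferromagnets without longitudinal fields by a different algorithm.

Our argument is a stochastic relative of the sliding method~\cite{BN}, and of the fact that cooperative reaction--diffusion systems on convex domains have no stable nonconstant equilibria~\cite{KW}. Positive correlations for monotone dynamics are due to Harris~\cite{Harris} and Herbst and Pitt~\cite{HP}. The passage from linear to general observables is Newman's device~\cite{Newman}. Martinelli and Olivieri~\cite{MO} derived temporal from spatial mixing for attractive lattice systems, and Martinelli and Wouts~\cite{MW} used monotonicity for quantum Ising worldlines on trees. Annealing with only a weak Poincar\'e inequality appears in~\cite{HMRW}. To our knowledge, the new ingredients are the use of the zero mode to obtain polynomial dependence on the gap, and the reduction in Section~\ref{sec:lift}.

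\paragraph{Organization.}
Section~\ref{sec:alg} gives the algorithm and the sliding lemma. Section~\ref{sec:run} proves Theorems~\ref{thm:anneal} and~\ref{thm:fixed}, and Section~\ref{sec:sqa} proves Theorem~\ref{thm:sqa}. The appendices contain the equilibrium and discretization estimates.

\section{PISGD: Algorithm and Mechanism}\label{sec:alg}

\subsection{Algorithm and Hyperparameters}

Every hypothesis weakens as $\Lambda$ grows, so we assume that $\Lambda$ exceeds a large absolute constant. We fix
\begin{equation}\label{eq:par}
a=\Lambda^{-10},\qquad \ell=4\Lambda^{15},\qquad N=2\ell+1,\qquad T=Na\le9\Lambda^5,\qquad \delta=e^{-\Lambda}.
\end{equation}
A path is $x=(x_0,\dots,x_{N-1})\in\R^{Nd}$, with indices modulo $N$. Its action is
\[
S(x)=\frac{Q(x)}{2a}+a\sum_jW(x_j),\qquad Q(x)=\sum_j|x_{j+1}-x_j|^2 .
\]
PISGD with learning rate $s$ iterates
\[
x\leftarrow x-s\nabla S(x)+\sqrt{2s}\,\xi,\qquad \xi\ \text{standard Gaussian},
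\]
and outputs the slice $x_0$. This is Algorithm~1 of~\cite{Shen} in its normalized form. \emph{Annealed PISGD} starts from an exact sample of the Gaussian path measure of $W_0$. It then runs the iteration on $W_{k/J}$ for $k=1,\dots,J$ in turn, where $J=\Lambda^{20}$.

We analyze the diffusion $dX=-\nabla S(X)\,dt+\sqrt2\,dB$ and restore the learning rate at the end. Its semigroup $P_t$ is reversible for $\mu\propto e^{-S}$, with Dirichlet form $\cE(F)=\E|\nabla F|^2$. Expectations, variances, standard deviations ($\sd$), and norms refer to $\mu$ unless indicated otherwise. For regular $W$ we have $\|\nabla^2W\|\le L:=2\Lambda$.

\subsection{The Sliding Mechanism}

Let $(\rot x)_j=x_{j+1}$. The following lemma applies to any reversible dynamics on loops that commutes with $\rot$ and has a partially ordered state space. On a continuous state space, increasing functions are also assumed Lipschitz. Consider three properties.
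\begin{itemize}
\item[(P)] \emph{Positivity.} For increasing $F$ and $G$, the function $t\mapsto\Cov(P_tF,P_tG)$ is nonnegative and nonincreasing.
\item[(R)] \emph{Rotation.} For $F$ with values in $[0,1]$, $\ \|F\circ\rot^\ell-F\|_2^2\le A\,\cE(F)+\delta$.
\item[(D)] \emph{Decorrelation.} For $\varphi=\varphi(x_0)$ with values in $[0,1]$, $\ \Cov(\varphi,\varphi\circ\rot^\ell)\le\delta$.
\end{itemize}

\begin{lemma}[Sliding]\label{lem:slide}
Assume \textup{(P)}, \textup{(R)}, and \textup{(D)}.
\begin{enumerate}
\item If $\varphi(x_0)\in[0,1]$ is increasing and $t\ge A\Lambda$, then $\Var(P_t\varphi)\le3\delta$.
\item If $M+F$ and $M-F$ are both increasing, then $\Var(P_tF)\le\Var(P_tM)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F_t=P_t\varphi$ and $v(t)=\Var(F_t)$, so that $v'=-2\cE(F_t)$. Since $F_t\circ\rot^\ell=P_t(\varphi\circ\rot^\ell)$, properties (P) and (D) give
\[
\Cov(F_t,F_t\circ\rot^\ell)\le\Cov(\varphi,\varphi\circ\rot^\ell)\le\delta .
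\]
By (R),
\[
v=\Cov(F_t,F_t\circ\rot^\ell)+\tfrac12\|F_t\circ\rot^\ell-F_t\|_2^2\le\tfrac32\delta-\tfrac A4v' .
\]
Hence $v(t)\le\frac32\delta+e^{-4t/A}$, which proves the first claim. The second is the inequality $\Cov(P_t(M+F),P_t(M-F))\ge0$.
\end{proof}

In words, whatever the dynamics remembers about one slice, it also remembers about the opposite slice. By monotonicity, such a shared memory would already appear as an equilibrium correlation, which the gap forbids. A winding number escapes this argument because the dynamics that conserves it is not monotone. The additive error $\delta$ is needed because a false vacuum can be long-lived while having negligible weight.

\subsection{PISGD and the Quantum Ground State}

The next three estimates do not use cooperativity. They are proved in the appendices. Write $|x-c|^2=\sum_j|x_j-c|^2$.

\begin{lemma}\label{lem:mom}
Let $W$ be regular with center $c$, and put $\cN=Q/a+\frac{a\alpha}2|x-c|^2$. For any number $N\ge3$ of slices and $0\le\theta<\frac12$,
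\[
\E e^{\theta\cN}\le(1-2\theta)^{-Nd},\qquad \E\cN\le2Nd,\qquad \mu(\cN>8Nd)\le e^{-Nd}.
\]
\end{lemma}

\begin{lemma}\label{lem:gs}
Let $W$ be regular with gap at least $1/\Lambda$. Then \textup{(D)} holds, and the law of $x_0$ under $\mu$ is within total variation distance $1/(2\Lambda)$ of $\psi_0^2$.
\end{lemma}

\begin{lemma}\label{lem:disc}
Let $W$ be regular with center $0$. Start the diffusion and PISGD from the same law, with second moment at most $\poly$. If $s\le1$ and $t/s$ is an integer, their laws at time $t$ and at iteration $t/s$ are within total variation distance $\poly\sqrt{st}$.
\end{lemma}

\section{PISGD Runtime Analysis}\label{sec:run}

\subsection{The Cost of Moving along the Zero Mode}

The discretized action is invariant only under shifts by whole slices. Interpolating linearly between $x$ and $\rot x$ changes the kinetic term by an amount of order $Nd$, which is too much. Trigonometric interpolation preserves that term exactly.

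\begin{lemma}\label{lem:rot}
For every regular $W$, property \textup{(R)} holds with $A=14N^2Td$.
\end{lemma}

\begin{proof}
Since $N$ is odd, the eigenvalues of $\rot$ are $e^{ik}$ with $k\in(-\pi,\pi)$. Let $\mathsf A$ be the real antisymmetric circulant with eigenvalues $ik$, and put $\rot^\theta=e^{\theta\mathsf A}$. These maps are orthogonal, preserve $Q$, and agree with the powers of $\rot$ at integer $\theta$.

Put $\mathsf D=\rot-I$, so that $Q=|\mathsf Dx|^2$. The bounds $|k|\le\frac\pi2|e^{ik}-1|$ and $|e^{ik}-1-ik|\le k^2/2$ give
\[
|\mathsf Ax|^2\le\tfrac{\pi^2}4Q,\qquad \mathsf A=\mathsf D+\mathsf D^\top\mathsf B\mathsf D\quad\text{with }\|\mathsf B\|\le\tfrac{\pi^2}8 .
\]
Let $g=(\nabla W(x_j))_j$, so that $|\mathsf Dg|\le L\sqrt Q$. Taylor expansion in the identity $\sum_j(W(x_{j+1})-W(x_j))=0$ gives $|\langle g,\mathsf Dx\rangle|\le LQ/2$. Therefore
\[
|\langle\nabla S(x),\mathsf Ax\rangle|=a|\langle g,\mathsf Ax\rangle|\le a\bigl(\tfrac12+\tfrac{\pi^2}8\bigr)LQ\le2aLQ .
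\]
The function $\theta\mapsto S(\rot^\theta x)$ has period one. Hence $|S(\rot^\theta x)-S(x)|\le aLQ(x)$ for all $\theta$.

The set $\Omega=\{Q\le8Td\}$ is invariant under $\rot^\theta$. On $\Omega$ we have $aLQ\le1$ by~\eqref{eq:par}, so the flow changes the density of $\mu$ by a factor at most $e$. Cauchy--Schwarz along the flow gives
\[
\E\bigl[(F\circ\rot^\ell-F)^2;\Omega\bigr]\le\ell\int_0^\ell2\pi^2Td\;\E\bigl[|\nabla F|^2\circ\rot^\theta;\Omega\bigr]\,d\theta\le2\pi^2e\,\ell^2Td\,\cE(F).
\]
This is at most $A\cE(F)$. Finally, $\mu(\Omega^c)\le e^{-Nd}\le\delta$ by Lemma~\ref{lem:mom}.
\end{proof}

\subsection{Order Preservation}\label{sec:order}

We first construct a positive direction. Let $p$ be the point of least norm in the convex hull of the unit vectors of $K$. By Carath\'eodory's theorem, $p$ is a convex combination of at most $d+1$ of them. Their inner products are nonnegative, so $|p|^2\ge1/(d+1)$. Minimality gives $\langle p,v\rangle\ge|p|^2$ for every unit $v\in K$. Thus $\nu=p/|p|^2$ is a positive direction. By self-duality, every positive direction satisfies
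\begin{equation}\label{eq:ball}
\nu+y\in K\qquad\text{whenever }|y|\le1 .
\end{equation}

Write $x\preceq y$ if $y-x$ lies in the self-dual cone $K^N$.

\begin{lemma}\label{lem:order}
Let $W$ be regular and cooperative, and let $h\ge h'$. Drive the diffusions $Y$ and $X$ for the potentials $W-h\langle\nu,\cdot\rangle$ and $W-h'\langle\nu,\cdot\rangle$ by the same Brownian motion. If $X_0\preceq Y_0$, then $X_t\preceq Y_t$ for all $t$. Moreover, \textup{(P)} holds.
\end{lemma}

\begin{proof}
The difference $Z=Y-X$ solves $Z'=-\mathsf H_tZ+a(h-h')(\nu,\dots,\nu)$, where $\mathsf H_t$ averages $\nabla^2S$ over the segment from $X_t$ to $Y_t$. If $v,v'\in K^N$ are orthogonal, then $\langle v_j,v_j'\rangle=0$ for every $j$. Hence
\[
\langle v',\nabla^2S\,v\rangle=\sum_j\Bigl(-\tfrac1a\langle v'_j,v_{j-1}+v_{j+1}\rangle+a\langle v_j',\nabla^2W(x_j)v_j\rangle\Bigr)\le0 .
\]
So at every point of $K^N$ the vector field lies in the tangent cone of $K^N$. By Nagumo's invariance theorem~\cite{Nagumo}, $Z$ stays in $K^N$.

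Taking $h=h'=0$ shows that $P_t$ preserves increasing functions. Their gradients lie in $K^N$, so for increasing $F$ and $G$,
\[
\frac d{dt}\Cov(P_tF,P_tG)=-2\,\E\langle\nabla P_tF,\nabla P_tG\rangle\le0 .
\]
The covariance tends to zero by ergodicity, so it is also nonnegative.
\end{proof}

\subsection{Relaxation from a Warm Start}

We use the reverse Poincar\'e inequality~\cite[Theorem 4.7.2]{BGL}. If $\nabla^2S\succeq-L_S$, it states that
\[
\frac{1-e^{-2L_St}}{L_S}\,|\nabla P_tF|^2\le P_t(F^2)-(P_tF)^2 .
\]
We may take $L_S=4/a+aL$. Thus
\begin{equation}\label{eq:lip}
P_1F\ \text{is $\sqrt{L_S}$-Lipschitz whenever }0\le F\le1 .
\end{equation}

\begin{lemma}\label{lem:warm}
Let $W$ be regular and cooperative with gap at least $1/\Lambda$, and put $t_*=\lceil A\Lambda\rceil+1$. If $\|d\mu'/d\mu\|_2\le2$, then $\mu'P_{t_*}$ is within total variation distance $2e^{-\Lambda/5}$ of $\mu$.
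\end{lemma}

\begin{proof}
Lemmas~\ref{lem:gs}, \ref{lem:rot}, and~\ref{lem:order} supply the hypotheses of Lemma~\ref{lem:slide}. Put $m_j=\langle\nu,x_j-c\rangle$ and $M=\sum_jm_j$. Let $\bar m$ be $m_0$ clipped to $[-b,b]$, with $b=e^{\Lambda/4}$. Then $|m_0-\bar m|\le m_0^2/b$, and $\|m_0\|_4\le\poly$ by Lemma~\ref{lem:mom}. Apply the first part of Lemma~\ref{lem:slide} to $(\bar m+b)/(2b)$. For $t=t_*-1$ it gives
\[
\sd(P_tM)\le N\sd(P_tm_0)\le N\bigl(2b\sqrt{3\delta}+\|m_0\|_4^2/b\bigr)\le\poly\,e^{-\Lambda/4}.
\]
For $0\le F\le1$, both functions $M\pm P_1F/\sqrt{L_S}$ are increasing, by~\eqref{eq:ball} and~\eqref{eq:lip}. The second part of Lemma~\ref{lem:slide} gives
\[
\sd(P_{t_*}F)\le\sqrt{L_S}\,\sd(P_tM)\le e^{-\Lambda/5}.
\]
Finally, $\mu'(P_{t_*}F)-\mu(F)=\Cov(d\mu'/d\mu,P_{t_*}F)$.
\end{proof}

\subsection{Runtime with Annealing}

Nearby potentials give warm starts for each other. Let $W$ and $W'$ be regular, with path measures $\mu$ and $\mu'$, and let $c$ be the center of $W$. Suppose that, after adding a constant to $W'$,
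\begin{equation}\label{eq:step}
|W'(x)-W(x)|\le\Lambda^{-19}(1+|x-c|^2).
\end{equation}
Then $\Phi=a\sum_j(W'-W)(x_j)$ satisfies $|\Phi|\le\Lambda^{-19}(T+2\Lambda\cN)$. By Lemma~\ref{lem:mom} and $Nd\le9\Lambda^{16}$,
\begin{equation}\label{eq:chi}
\Bigl\|\frac{d\mu}{d\mu'}\Bigr\|_{L^2(\mu')}^2=\E_\mu e^{\Phi}\;\E_\mu e^{-\Phi}\le e^{2T\Lambda^{-19}}(1-4\Lambda^{-18})^{-2Nd}\le4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Let $\mu_k$ be the path measure of $W_{k/J}$, and run each stage for $t_*/s$ iterations. Consecutive potentials satisfy~\eqref{eq:step}. By~\eqref{eq:chi} and Lemmas~\ref{lem:mom}, \ref{lem:disc}, and~\ref{lem:warm}, stage $k$ maps $\mu_{k-1}$ to within total variation distance
\[
2e^{-\Lambda/5}+\poly\sqrt{st_*}
\]
of $\mu_k$. Markov kernels contract total variation, so these errors add. With $s=\Lambda^{-C}$ and $C$ a large integer, their sum is at most $1/(2\Lambda)$. Lemma~\ref{lem:gs} accounts for the remaining $1/(2\Lambda)$. The number of gradient evaluations is $JNt_*/s=\poly$.
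\end{proof}

\subsection{Runtime on a Fixed Potential}

We trap the actual run between two annealed runs, which are used only in the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Up to a constant, $W-h\langle\nu,\cdot\rangle$ is regular with center $h\nu/\alpha$, and it is cooperative. Call its path measure $\mu^h$. Put $\rho=(16Nd/(a\alpha))^{1/2}$ and $h_0=\alpha(2\rho+\Lambda)$. Both are $\poly$. By Lemma~\ref{lem:mom}, a sample of $\mu^h$ lies within distance $\rho$ of the constant path at $h\nu/\alpha$, except with probability $e^{-Nd}$.

Drive four diffusions by one Brownian motion. The processes $X$ and $X'$ use $W$, and they start from the given constant path and from $\mu$, respectively. The processes $Y^\pm$ start from $\mu^{\pm h_0}$. Their tilts are reduced to zero in $\poly$ steps of size at most $\Lambda^{-20}$, with time $t_*$ spent at each value.

By~\eqref{eq:ball}, initially
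\begin{equation}\label{eq:sand}
Y^-\preceq X\preceq Y^+\qquad\text{and}\qquad Y^-\preceq X'\preceq Y^+,
\end{equation}
except with probability $3e^{-Nd}$. By Lemma~\ref{lem:order} these inequalities persist.

Write $\zeta$ for any quantity bounded by $\poly\,e^{-\Lambda/5}$. Consecutive tilts satisfy~\eqref{eq:step}. Hence at the final time $t_1=\poly$, the laws of both $Y^+$ and $Y^-$ are within $\zeta$ of $\mu$. The event $\Omega$ that~\eqref{eq:sand} holds and $|Y^\pm_{t_1}|\le\rho$ therefore has probability at least $1-\zeta$.

Let $\bar M$ be $\sum_j\langle\nu,x_j\rangle$ clipped to $\pm\Lambda\sqrt N\rho$. The clipping is inactive on $\Omega$. Since $|v|\le\langle\nu,v\rangle$ on $K$, at time $t_1$ we have
\[
|X-X'|\le2\bigl(\bar M(Y^+)-\bar M(Y^-)\bigr)\qquad\text{on }\Omega .
\]
The right side is bounded by $\poly$ everywhere, and its unrestricted expectation is at most $\zeta$. Thus $\E\min\{1,|X_{t_1}-X'_{t_1}|\}\le\zeta$. The process $X'$ is stationary, so~\eqref{eq:lip} shows that the law of $X_{t_1+1}$ is within $\zeta$ of $\mu$. Lemmas~\ref{lem:gs} and~\ref{lem:disc} finish the proof.
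\end{proof}

\subsection{Separable Potentials}

\begin{corollary}\label{cor:sep}
Let $v(z)=z^2/2+q(z)$, with $q$ smooth and $q',q''$ bounded. Suppose that $v$ has a unique, nondegenerate global minimizer. Let $V(x)=\sum_iv(\langle o_i,x\rangle)$ for an unknown orthonormal basis $o_1,\dots,o_d$. For fixed $v$, annealed PISGD finds a point within distance $\varepsilon\le1$ of the minimizer $x^\star$ of $V$ with probability at least $2/3$, using $\mathrm{poly}(d,1/\varepsilon)$ evaluations of $\nabla V$.
\end{corollary}

\begin{proof}
Interpolate linearly from $|x|^2/2$ to $V$, and then follow $\lambda^2V$ for $1\le\lambda\le\lambda_1$. Each potential is cooperative, and its gap equals that of its one-dimensional component. This gap is positive and continuous along the path.

By the harmonic approximation~\cite{Simon}, the $k$th eigenvalue of $-\frac12\partial_z^2+\lambda^2(v-\min v)$ is $(k+\frac12+o(1))\,\omega^\star\lambda$ as $\lambda\to\infty$, where $(\omega^\star)^2$ is the curvature at the minimizer. So the gap is bounded below uniformly. Also $v-\min v$ has ground-state mean $O(1/\lambda)$. It dominates a constant times the squared distance to the minimizer, so $|x-x^\star|^2$ has ground-state mean $O(d/\lambda_1)$. Take $\lambda_1$ to be a large multiple of $d/\varepsilon^2$, and apply Markov's inequality and Theorem~\ref{thm:anneal}.
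\end{proof}

\section{Simulated Quantum Annealing Runtime Analysis}\label{sec:sqa}

The worldline dynamics of a symmetric cost such as the spike is not monotone. The path of Hamming weights does have an order, but it does not evolve as a Markov chain. We apply the sliding lemma to an auxiliary chain on weight paths, and then transfer the result to the actual algorithm.

\subsection{Algorithm and Spectrum}

We keep the parameters~\eqref{eq:par}. A configuration is an array $x=(x_{ij})\in\{0,1\}^{n\times N}$, with \emph{lines} indexed by $i$ and slices $x_j$ indexed by $j$. Let $k(x)$ be the number of \emph{kinks}, meaning pairs $(i,j)$ with $x_{ij}\ne x_{i,j+1}$. The Trotter measure and transfer matrix are
\[
\mu(x)\propto\vartheta^{k(x)}e^{-a\sum_jf(x_j)},\qquad \vartheta=\tanh a,\qquad \cT=e^{-af/2}e^{a\sum_i\sigma_i^x}e^{-af/2}.
\]
Each spin is resampled from its conditional law at rate one. The algorithm starts from the measure for $f_0=0$, which consists of independent Ising rings and can be sampled exactly. It passes through $f_{1/J},\dots,f_1$ and outputs $x_0$, as in~\cite{MST}.

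The Dirichlet form $\cE(G)$ is the sum of the expected single-spin conditional variances of $G$. It gives a flip $x\leftrightarrow x'$ conductance at least $\frac12\min\{\mu(x),\mu(x')\}$. We use the following canonical path bound. Suppose that each $x\in\Omega$ is joined to some $x'$ by $\poly$ flips, through configurations of probability at least $\mu(x)/\poly$, and that each edge is used $O(1)$ times in total. Then Cauchy--Schwarz gives
\begin{equation}\label{eq:path}
\sum_{x\in\Omega}\mu(x)\bigl(G(x')-G(x)\bigr)^2\le\poly\,\cE(G).
\end{equation}

\paragraph{The gap outside the symmetric sector.}
An eigenvector that is not symmetric yields one of the same energy that is a singlet on two bits of one block. Let $E'$ be the lowest energy in this singlet space, attained at $\text{singlet}\otimes\chi$. The trial state
\[
\Bigl(\tfrac1{\sqrt2}(|01\rangle+|10\rangle)+\epsilon|11\rangle\Bigr)\otimes\chi,\qquad \epsilon=\frac1{\sqrt2\,\Lambda},
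\]
has energy at most $E'-(2\sqrt2\,\epsilon-2\Lambda\epsilon^2)/(1+\epsilon^2)\le E'-1/(2\Lambda)$. After doubling $\Lambda$, we may therefore assume that the full gap is at least $1/\Lambda$.

\paragraph{The transfer matrix.}
We have $\|\cT-e^{-aH}\|=O(a^2\Lambda^2)$. By the Weyl and Davis--Kahan inequalities, the eigenvalues $t_0>t_1\ge\cdots$ of $\cT$ satisfy $t_1/t_0\le e^{-a/(2\Lambda)}$, and the top eigenvector is within $O(a\Lambda^3)$ of the ground state. This eigenvector is symmetric by the Perron--Frobenius theorem. Also
\[
r:=\sum_{k\ge1}(t_k/t_0)^\ell\le2^ne^{-2\Lambda^4}\le e^{-\Lambda^4}.
\]
By~\eqref{eq:cov} in Appendix~\ref{app:gs}, the covariance in (D) is at most $5r$, and the law of $x_0$ is within $1/(2\Lambda)$ of the ground-state distribution.

\subsection{The Cost of Rotating the Worldlines}

\begin{lemma}\label{lem:srot}
For $0\le G\le1$, $\ \|G\circ\rot^\ell-G\|_2^2\le\poly\,\cE(G)+e^{-\Lambda T}$.
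\end{lemma}

\begin{proof}
Let $Z(\vartheta)$ be the normalizing constant of $\mu$. A constant path gives $Z(\vartheta)\ge e^{-\Lambda T}$, and $Z(2\vartheta)\le e^{\Lambda T}2^n(1+2a)^{nN}$. Hence $\E2^{k(x)}\le e^{5\Lambda T}$. The rotation-invariant set $\Omega=\{k\le10\Lambda T\}$ therefore has $\mu(\Omega^c)\le e^{-\Lambda T}$.

Pass from $x\in\Omega$ to $\rot x$ one line at a time. Within line $i$, overwrite $x_{ij}$ by the original $x_{i,j+1}$, for $j=0,\dots,N-1$. A partly shifted line is the original cyclic word with one letter deleted and one repeated, so it has no additional kinks. At most $k(x)$ entries change, so the potential term changes by at most $2a\Lambda k(x)\le1$. An oriented edge determines $x$ up to the one deleted bit.

Thus~\eqref{eq:path} bounds $\E[(G\circ\rot-G)^2;\Omega]$ by $\poly\,\cE(G)$. Telescoping over $\ell$ rotations proves the claim.
\end{proof}

\subsection{Sliding the Weight Paths}

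Let $w=(w_j^b)$ record the weight of block $b$ in slice $j$, and let $\hat\mu$ be its law under $\mu$. Let $\cW_{bj}$ be the $\sigma$-field generated by all weights except $w_j^b$. For a law $\omega$ on weight paths, the heat-bath Dirichlet form is
\[
\cE_\omega(F)=\sum_{b,j}\E_\omega\Var_\omega(F\mid\cW_{bj}).
\]

\begin{lemma}\label{lem:quot}
For $F=F(w)$ with values in $[0,1]$, $\ \Var_{\hat\mu}(F)\le\poly\,(\cE_{\hat\mu}(F)+\delta)$.
\end{lemma}

\begin{proof}
Decompose each block into irreducible total-spin sectors. In each of them the weight is diagonal with simple eigenvalues, and $\sum_i\sigma_i^x$ is tridiagonal with nonnegative entries. The probability $\hat\mu(w)$ is a normalized trace of a product of weight projectors and copies of $\cT$. It is therefore a sum of nonnegative sector contributions. The symmetric sector contains the top eigenvector, so it carries mass at least $1/(1+r)$. Hence $\hat\mu$ is within total variation distance $r$ of
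\[
\omega(w)\propto\prod_je^{-ag(w_j)}\prod_b\bigl(e^{a\mathsf J_b}\bigr)(w_j^b,w_{j+1}^b),
\]
where $\mathsf J_b$ is the tridiagonal matrix of the symmetric sector of block $b$.

The exponential of such a matrix has nonnegative $2\times2$ minors~\cite{KM}. Since $g$ is submodular, $\omega$ is log-supermodular. Its heat-bath semigroup $\hat P_t$ therefore preserves increasing functions. Two increasing functions of a single totally ordered variable have nonnegative covariance. So the bilinear form $\cE_\omega$ is nonnegative on pairs of increasing functions, and (P) follows as in Lemma~\ref{lem:order}.

An expected conditional variance of $F$ is the minimum of $\E(F-F')^2$ over suitably measurable $F'$ with values in $[0,1]$. It changes by at most $r$ when $\hat\mu$ is replaced by $\omega$. Moreover $\cE(F\circ w)\le n\,\cE_{\hat\mu}(F)$, because conditioning on more variables decreases expected variance. Since $\poly\,r\ll\delta$, Lemma~\ref{lem:srot} gives (R) for $\omega$ with $A=\poly$. Property (D) transfers from $\mu$ in the same way.

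Put $M=\sum_{b,j}w_j^b$. Both $M+F$ and $M-F$ are increasing, so Lemma~\ref{lem:slide} gives $\sd_\omega(\hat P_tF)\le nN\sqrt{3\delta}$ at $t=A\Lambda$. Therefore
\[
\Var_\omega(F)\le2t\,\cE_\omega(F)+\Var_\omega(\hat P_tF)\le2t\,\cE_\omega(F)+3n^2N^2\delta .
\]
Replacing $\omega$ by $\hat\mu$ costs at most $\poly\,r$.
\end{proof}

\subsection{From Weight Paths to Worldlines}\label{sec:lift}

We do not need the lines to mix when their total weight is fixed. It suffices that a function that is slow for the actual dynamics has a slow conditional expectation.

\begin{lemma}\label{lem:lift}
For $0\le G\le1$, $\ \cE_{\hat\mu}\bigl(\E[G\mid w]\bigr)\le\poly\,(\cE(G)+\delta)$.
\end{lemma}

\begin{proof}
Fix a block $B=B_b$ and a slice $j$, and write $\cW=\cW_{bj}$. It suffices to bound $\E\Var(\E[G\mid w]\mid\cW)$.

\emph{Step 1: removing the slice.}
Let $x^\circ$ be $x$ with the $B$-part of slice $j$ deleted, and put $\bar G=\E[G\mid x^\circ]$. Given $x^\circ$, the deleted spins have a product law reweighted by $e^{-af}$, where $|af|\le a\Lambda$. The Efron--Stein inequality and comparison of densities give
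\begin{equation}\label{eq:es}
\E(G-\bar G)^2\le2\cE(G).
\end{equation}
Let $y,y'\subset B$ be the sets of ones in slices $j-1$ and $j+1$. Put $\kappa=\min\{|y\setminus y'|,|y'\setminus y|\}$, and define
\[
p_k=\mu(\kappa=k\mid\cW),\qquad \gamma_k=\E[\bar G\mid\cW,\kappa=k].
\]
By symmetry, the law of $w_j^b$ given $x^\circ$ depends only on $\cW$ and $\kappa$. Hence $\E[\bar G\mid w]=\E[\gamma_\kappa\mid w]$, and
\begin{equation}\label{eq:red}
\E\Var\bigl(\E[G\mid w]\mid\cW\bigr)\le4\cE(G)+2\,\E(\gamma_\kappa-\gamma_0)^2 .
\end{equation}

\emph{Step 2: exceptional pairs are rare.}
Call two lines of $B$ \emph{exceptional} if they disagree in every slice other than $j$. Let $\mathcal X$ be the event that such a pair exists. For a fixed pair, let $\Pi$ project onto the states in which the two bits disagree.

On this subspace $f$ does not depend on which of the two bits is one. So $\Pi\cT\Pi=\cT'\otimes(I+\vartheta^2\,\mathrm{swap})$ for a positive semidefinite matrix $\cT'$ on the other bits. The restriction of $\cT$ to the singlet space is $(1-\vartheta^2)\cT'$, which has norm at most $t_1$. Consequently
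\[
\|\Pi\cT\Pi\|\le\frac{1+\vartheta^2}{1-\vartheta^2}\,t_1\le t_0e^{-a/(3\Lambda)},\qquad \mu(\mathcal X)\le n^22^ne^{-(N-2)a/(3\Lambda)}\le\delta .
\]
Put $\epsilon_k=\mu(\mathcal X\mid\cW,\kappa=k)$ and $\bar\epsilon=\sum_kp_k\epsilon_k$, so that $\E\bar\epsilon\le\delta$.

\emph{Step 3: a bijection between adjacent values of $\kappa$.}
Given $\cW$, the probability of $x^\circ$ is proportional to $c_\kappa\vartheta^{k^\circ}$. Here $k^\circ$ counts the kinks that do not touch the deleted spins, and $c_\kappa$ is the sum over the deleted spins. Up to a factor between $e^{-a\Lambda}$ and $e^{a\Lambda}$, that sum is $(2\vartheta)^D(1+\vartheta^2)^{|B|-D}$, where $D=\bigl||y|-|y'|\bigr|+2\kappa$. Hence $c_k/c_{k-1}\le5a^2$.

At level $\kappa=k\ge1$, mark a pair $i\in y\setminus y'$, $i'\in y'\setminus y$. At level $k-1$, mark a pair $i\in y\cap y'$, $i'\in B\setminus(y\cup y')$. At each level the number of possible marks is determined by $\cW$, and it lies between $1$ and $n^2$.

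For a pair that is not exceptional, let $s_{ii'}$ interchange the two lines from slice $j+1$ up to the first slice where they agree. This map preserves $\cW$, $y$, and $k^\circ$, and it is its own inverse. It is therefore a bijection between the non-exceptional marked configurations at the two levels.

Comparing total weights gives
\begin{equation}\label{eq:pk}
p_k(1-\epsilon_k)\le5a^2n^2p_{k-1}\le p_{k-1}/2 .
\end{equation}
Conditioned on a non-exceptional uniform mark, the laws at the two levels correspond exactly under the bijection. Thus
\[
|\gamma_k-\gamma_{k-1}|\le D_k+\epsilon_k+\epsilon_{k-1},
\]
where $D_k$ is the mean of $|\bar G-\bar G\circ s_{ii'}|$ at level $k$ with a uniform mark, exceptional marks counting as zero.

Inequality~\eqref{eq:pk} implies $\sum_{l\ge k}p_l\le2p_k+2\bar\epsilon$ and $p_k(\epsilon_k+\epsilon_{k-1})\le2\bar\epsilon$. Telescoping and Cauchy--Schwarz now give
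\begin{align}
\E(\gamma_\kappa-\gamma_0)^2&\le n\,\E\sum_{k\ge1}\Bigl(\sum_{l\ge k}p_l\Bigr)(\gamma_k-\gamma_{k-1})^2\notag\\
&\le\poly\Bigl(\delta+\sum_{i,i'}\E\bigl[(\bar G-\bar G\circ s_{ii'})^2;\Omega_{ii'}\bigr]\Bigr).\label{eq:tel}
\end{align}
Here $\Omega_{ii'}$ is the event that $i\in y\setminus y'$, $i'\in y'\setminus y$, and the pair is not exceptional.

\emph{Step 4: performing the interchange by single flips.}
Extend $s_{ii'}$ to full configurations by leaving slice $j$ unchanged. It is injective, and $\mu(s_{ii'}x)\ge\vartheta^2\mu(x)$. By~\eqref{eq:es}, replacing $\bar G$ by $G$ in~\eqref{eq:tel} costs a constant factor and an additive $\poly\,\cE(G)$.

Perform the interchange slice by slice, flipping line $i$ and then line $i'$. An intermediate configuration has at most six additional kinks, and its weight path differs from that of $x$ in at most one slice. Its probability is therefore at least $\vartheta^6\mu(x)/2$. Given $j,i,i'$, an oriented edge determines $x$. So~\eqref{eq:path} bounds each term of~\eqref{eq:tel} by $\poly\,\cE(G)$. Together with~\eqref{eq:red}, this proves the lemma.
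\end{proof}

\subsection{Runtime with Annealing}

\begin{proof}[Proof of Theorem~\ref{thm:sqa}]
Let $\mu_k$ be the Trotter measure of $f_{k/J}$, and consider the dynamics for $\mu_k$. The density $\rho=d\mu_{k-1}/d\mu_k$ depends only on $w$, and $0\le\rho\le e^{2\Lambda T/J}\le2$.

Put $G=P_{2t}\rho/2$. Then $0\le G\le1$, and $\cE(G)\le1/t$ by the spectral theorem. Reversibility and Lemmas~\ref{lem:quot} and~\ref{lem:lift} give
\[
\Var(P_t\rho)=2\Cov(\rho,G)=2\Cov\bigl(\rho,\E[G\mid w]\bigr)\le\poly\,(1/t+\delta)^{1/2}.
\]
The density of $\mu_{k-1}P_t$ is $P_t\rho$. For a sufficiently large $t=\poly$, this law is therefore within total variation distance $1/(2\Lambda J)$ of $\mu_k$. The errors of the $J$ stages add to at most $1/(2\Lambda)$. The law of $x_0$ under $\mu_J$ is within $1/(2\Lambda)$ of the ground-state distribution. The expected number of updates is $JnNt=\poly$.
\end{proof}

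\appendix

\section{Moments of the Path Measure}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Translate so that $c=0$. Regularity gives $\langle\nabla W(y),y\rangle\ge\frac\alpha2|y|^2-\frac12\Lambda^3$. Since $a\Lambda^3\le1$,
\begin{equation}\label{eq:diss}
\langle\nabla S(x),x\rangle\ge\cN(x)-Nd .
\end{equation}
For $\theta<\frac12$, the function $e^{\theta\cN-S}$ has Gaussian decay. The form $\cN$ is quadratic, so integration by parts gives
\[
\E\bigl[e^{\theta\cN}\langle\nabla S,x\rangle\bigr]=\E\bigl[e^{\theta\cN}(Nd+2\theta\cN)\bigr].
\]
Hence $\frac d{d\theta}\log\E e^{\theta\cN}\le2Nd/(1-2\theta)$, which yields the first two claims. Markov's inequality at $\theta=\frac14$ bounds the tail by $2^{Nd}e^{-2Nd}\le e^{-Nd}$.
\end{proof}

\section{The Transfer Operator and the Quantum Gap}\label{app:gs}

\paragraph{A general bound.}
Let $\cT$ be a positive semidefinite transfer operator, normalized to have top eigenvalue $1$, with top eigenvector $\chi$. Write $\cT=|\chi\rangle\langle\chi|+\cT_\perp$, and suppose that $r=\tr\cT_\perp^\ell\le1$. Then $1\le\tr\cT^N\le1+r$, so the law of $x_0$ is within $r$ of $\chi^2$.

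For $0\le\varphi\le1$, put $m=\langle\chi,\varphi\chi\rangle$. Expanding $\tr(\varphi\cT^\ell\varphi\cT^{\ell+1})$ gives $\E[\varphi(x_0)\varphi(x_\ell)]\le m^2+2r+r^2$. Also $\E\varphi(x_0)\ge m/(1+r)$. Thus
\begin{equation}\label{eq:cov}
\Cov\bigl(\varphi(x_0),\varphi(x_\ell)\bigr)\le5r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Take $c=0$ and $U(0)=0$. Let $\cT=e^{-aW/2}e^{a\nabla^2/2}e^{-aW/2}$, with eigenvalues $t_0\ge t_1\ge\cdots\ge0$. Let $\beta\in[3a,T]$ be a multiple of $a$. Let $\mathbb L$ be the translation-invariant measure on Brownian loops $y$ of duration $\beta$, normalized as in the Feynman--Kac formula. Then
\[
Z(\beta):=\tr e^{-\beta H}=\mathbb L\bigl[e^{-\int_0^\beta W(y)}\bigr],\qquad Z_a(\beta):=\tr\cT^{\beta/a}=\mathbb L\bigl[e^{-a\sum_jW(y(ja))}\bigr].
\]
Call the corresponding probability measures $\mathbb P$ and $\mathbb P_a$. Under $\mathbb P_a$, the lattice points have the PISGD law and are joined by free Brownian bridges.

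\emph{Comparison.}
The integral of $W$ is the average of the shifted lattice sums. Jensen's inequality and the rotation invariance of $\mathbb L$ give $Z\le Z_a$, as in Symanzik's argument~\cite{Sym}.

At time $(j+\theta)a$, a bridge has mean $(1-\theta)x_j+\theta x_{j+1}$ and covariance $a\theta(1-\theta)I$. The conditional mean of $W$ there exceeds $(1-\theta)W(x_j)+\theta W(x_{j+1})$ by at most $\frac L2\theta(1-\theta)(|x_{j+1}-x_j|^2+ad)$. Since $\E Q\le2\beta d$ by Lemma~\ref{lem:mom},
\[
\mathrm{KL}(\mathbb P_a\|\mathbb P)+\log\frac{Z_a}Z=\E_{\mathbb P_a}\Bigl[\int_0^\beta W(y)-a\sum_jW(x_j)\Bigr]\le\frac{aL\beta d}4\le\eta:=5\Lambda^{-3}.
\]
Both terms on the left are nonnegative, so each is at most $\eta$.

\emph{Ground-state dominance.}
We have $W(y)\ge|y|^2/(4\Lambda)-\Lambda^3$. The Jensen argument with a single slice gives $\tr e^{-H}\le(2\Lambda)^{d/2}e^{\Lambda^3}$. A Gaussian trial state gives ground energy $E_0\le\Lambda^2$. Hence $\tr e^{-(H-E_0)}\le e^{2\Lambda^3}$, and for $\beta\ge4\Lambda^4$,
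\begin{equation}\label{eq:dom}
e^{\beta E_0}Z(\beta)-1\le e^{2\Lambda^3-(\beta-1)/\Lambda}\le e^{-\Lambda^3}.
\end{equation}
Take $\beta=T$. By~\eqref{eq:dom} and Pinsker's inequality, the law of $x_0$ is within $e^{-\Lambda^3}+\sqrt{\eta/2}\le1/(2\Lambda)$ of $\psi_0^2$.

\emph{Decorrelation.}
Take $\beta=4\Lambda^4$ and $p_k=t_k^{\beta/a}/Z_a(\beta)$. Then
\[
p_0\ge\sum_kp_k^2=\frac{Z_a(2\beta)}{Z_a(\beta)^2}\ge\frac{e^{-2\eta}}{(1+e^{-\Lambda^3})^2}\ge\frac34 .
\]
So $\sum_{k\ge1}(t_k/t_0)^{\beta/a}\le\frac13$. Since $\ell=\Lambda\beta/a$, we obtain $r\le3^{-\Lambda}$. Now~\eqref{eq:cov} gives (D).
\end{proof}

\section{Finite Learning Rate}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We use the standard Girsanov comparison~\cite{Dal}. By It\^o's formula and~\eqref{eq:diss},
\[
\frac d{dt}\E|X_t|^2\le-a\alpha\,\E|X_t|^2+4Nd .
\]
Hence $\E|X_t|^2$ and $\E|\nabla S(X_t)|^2$ are at most $\poly$, uniformly in $t$. It follows that $\E|X_u-X_{u'}|^2\le\poly\,s$ whenever $|u-u'|\le s$.

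PISGD is the grid restriction of the diffusion whose drift is frozen at the most recent multiple of $s$. Both drifts grow at most linearly. By Girsanov's theorem, the relative entropy of the true diffusion with respect to the frozen one is
\[
\frac14\int_0^t\E\bigl|\nabla S(X_u)-\nabla S(X_{s\lfloor u/s\rfloor})\bigr|^2du\le\poly\,st .
\]
Pinsker's inequality completes the proof.
\end{proof}

\end{document}
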